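# The Undecidability of Reasoning about Congruence and Topology of Connected Plane Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological algebras RCC-5 and RCC-8 and the congruence algebra MC-4 each have an NP-complete consistency problem, and RCC-8 remains in NP when its variables must be topological discs in the plane. The applications that motivated MC-4, however, need topology and congruence together, on regions that come in one piece.

In this paper we prove that this combination is undecidable. Three basic relations suffice: non-tangential proper part, disconnection and congruence. The result holds over simple polygons, and over every class of bounded connected plane regions that contains them. It uses no Boolean operations, constants, convexity or disjunctive constraints. For bounded regions with connected interior we obtain a complete classification by dimension: RCC-5 combined with MC-4 is undecidable in the plane and is in NP in every other dimension.

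## 1. Introduction

Qualitative spatial reasoning restricts itself to networks of binary constraints largely because they are expected to be computationally manageable. First-order theories of regions are usually undecidable, whereas the familiar binary calculi are usually in NP.

Cristani (1999) added *shape* to this programme with the algebra MC-4, which says whether two regions are congruent, or one is congruent to a part of the other. His motivating problem is the relocation of a factory, where machines must fit their new places while the topological layout is preserved. His classification of tractability concerns the congruence relations alone. The motivating problem also involves topological constraints, and its regions are connected pieces of the plane.

The aim of the present work is to determine the complexity of this combined language. We show that its consistency problem is undecidable. The following example illustrates the main obstacle to a proof.

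**Example 1**

A GIS records that two halls $X$ and $X'$ are congruent, that they contain machines $C$ and $C'$, and that the machines are congruent too. It does not follow that the machines stand in corresponding places. The motion taking $X$ to $X'$ need have no relation to the motion taking $C$ to $C'$.

Thus each congruence constraint has a private motion, which acts on one region only. The shapes are unknown as well, so a solution may use extremely thin and convoluted regions, on which no point is marked.

□

The proof has three main steps.

1. Connectedness and planarity allow a network to force **one and the same motion** to act on many regions. This holds exactly, however convoluted the regions are.

2. Commutators of plane roto-translations are translations. With shared motions, a network can therefore translate regions by exactly collinear vectors whose signed lengths are prescribed polynomials in real unknowns.

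3. A theorem of Hopf on the chords of connected sets forces ratios of these lengths to be extremely close to integers. This gives a reduction from Hilbert's tenth problem.

Section 2 discusses earlier results. Section 3 defines the combined language and settles the decidable cases. Section 4 proves undecidability in the plane, and Section 5 concludes.

## 2. Previous Work

The algebras RCC-5 and RCC-8 go back to Randell, Cui and Cohn (1992) and to Egenhofer and Franzosa (1991). Over arbitrary regions they are NP-complete (Renz & Nebel, 1999). Grigni, Papadias and Papadimitriou (1995) studied the realization of topological constraints by plane discs, and Schaefer, Sedgwick and Štefankovič (2003) proved that this problem is in NP too. Kontchakov, Pratt-Hartmann and Zakharyaschev (2014) obtained NP bounds for RCC-8 with connectedness constraints in the plane.

Several geometric extensions remain decidable. These include RCC-8 with relative size (Gerevini & Renz, 2002) and RCC-8 with convexity (Davis, Gotts, & Cohn, 1999). Parthood, being in one piece, and congruence are the primitives of the theory of space of Borgo, Guarino and Masolo (1996). Cristani (1999) proved MC-4 NP-complete. Cristani, Cohn and Bennett (2000) combined congruence with parthood and studied a set of relations for describing locations.

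Undecidability is known for first-order languages of regions (Dornheim, 1998; Davis, 2006), and for the networks of a specially constructed finite relation algebra (Hirsch, 1999). The closest result to ours is due to Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev (2011), who proved that quantifier-free languages with connectedness and *Boolean operations on regions* are undecidable in the plane. Two points of comparison are relevant.

- They observe that their proofs rely on the interaction of connectedness with the Boolean operations, and they suggest that limiting this interaction may give manageable extensions of RCC-8. Our language has no Boolean operations at all.

- Like them, we use connected regions to force patterns of curves. Their curves encode the Post correspondence problem. Ours serve to compare areas and distances, and the computation takes place in the group of motions.

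We also borrow two classical ideas. The first is the theory of horizontal chords of Lévy (1934) and Hopf (1937), for which Burns, Davidovich and Davis (2017) give an account in English. The second is to treat the commutator subgroup of a metabelian group as a module over Laurent polynomials. Hilbert's tenth problem was earlier encoded in equations over free metabelian groups by Roman'kov (1979).

## 3. Combining MC-4 with Topological Relations

A *region* is a nonempty bounded regular closed subset of $\mathbb R^d$. A *polygon* always means a simple polygon together with its inside. Two regions are *congruent* if a roto-translation maps one onto the other. All our results also hold if reflections are allowed. Table 1 recalls the relations we need.

| Algebra | Relation | Meaning |
|---|---|---|
| RCC-8 | $x$ DC $y$ | $x\cap y=\emptyset$ |
| RCC-8 | $x$ NTPP $y$ | $x$ lies in the interior of $y$ |
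| RCC-5 | $x$ DR $y$ | the interiors are disjoint |
| RCC-5 | $x$ PP $y$ | $x\subsetneq y$ |
| RCC-5 | $x$ PO $y$ | the interiors meet, and neither region contains the other |
| MC-4 | $x$ CG $y$ | $x$ is congruent to $y$ |
| MC-4 | $x$ CGPP $y$ | $x$ is congruent to a proper part of $y$ |
| MC-4 | $x$ CNO $y$ | neither region is congruent to a subset of the other |

Table 1: The basic relations used in this paper.

A *network* is a finite set of constraints, each a union of basic relations of one of the algebras. It is *consistent over* a class of regions if it has a solution in that class. A *scenario* gives every pair of variables one basic topological relation and one basic relation of MC-4.

We first show that the combination is harmless when either connectedness or planarity is absent.

**Theorem 1** *Consistency of networks over RCC-5 and MC-4 is NP-complete over all regions of $\mathbb R^d$ for $d\ge2$, and over regions with connected interior for $d\ge3$. It is in NP over connected regions of $\mathbb R$.*

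**Proof**

For $d=1$, guess the order of the endpoints and the order of the lengths, and solve a linear program.

For $d\ge2$, guess a scenario refining the network and identify equal variables. Write $x\sqsubseteq y$ if $x=y$ or $x$ PP $y$. The following conditions are necessary and can be checked in polynomial time.

- The relation $\sqsubseteq$ is a partial order. If $x$ DR $y$, then $x,y$ have no common lower bound, and there are no $x'\sqsubseteq x$ and $y'\sqsubseteq y$ with $x'$ PO $y'$.
- CG is an equivalence relation, CGPP is a strict partial order on its classes, and CNO is incomparability in this order.
- PP implies CGPP.

We show that they are sufficient. For each PO pair, add a variable below both, in a new class below both of their classes. For each pair $x$ CGPP $y$, add a variable below $y$ in the class of $x$. DR pairs still have no common lower bound.

Choose rationally independent vectors $t_x$, and let $\Lambda$ be the set of their combinations with coefficients in $\{-1,0,1\}$. Going through the classes $c$ in increasing order, put

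$$S_c=N_c\cup\bigcup\{R_y-t_x:\ x\in c,\ y\sqsubset x\},\qquad R_x=S_c+t_x\quad(x\in c).$$

Here $N_c$ consists of a small circle, with a radius used for no other class. If $d\ge3$, it also contains finitely many polygonal arcs, taken without their endpoints, that join the components of $S_c$. By general position we can keep all the sets $N_c+\lambda$, for $\lambda\in\Lambda$, pairwise disjoint.

Unwinding the definition, $R_x$ is the union of the sets

$$N_c+t_{x_0'}+\sum_{k=1}^r(t_{x_k'}-t_{x_k}),$$

where $r\ge 0$, $x_0'\in c$, $x_{k-1}'\sqsubset x_k$, the variables $x_k\ne x_k'$ are in one class, and $x_r'\sqsubseteq x$. The classes increase strictly along this chain, so the translation vector determines $x_r'$. Hence $R_x$ meets $R_y$ iff $x,y$ have a common lower bound, and $R_x\subseteq R_y$ iff $x\sqsubseteq y$. For original classes $c,c'$, the added variables and the radii ensure that $S_c$ fits into $S_{c'}$ iff $c\le c'$.

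Replace every $R_x$ by its closed $\epsilon$-neighbourhood. For small $\epsilon$, compactness preserves disjointness, non-inclusion and non-fitting. This realizes the scenario, with connected interiors if $d\ge3$.

Finally, every consistent RCC-5 scenario extends to one satisfying the three conditions: let CG be equality and let CGPP be PP. NP-hardness therefore follows from that of RCC-5.

□

## 4. Undecidability in the Plane

An *elementary network* has constraints of three forms: $X\prec Y$, $X\parallel Y$ and $X\cong Y$. We interpret it in two ways.

- In a *strict solution* the variables are polygons, and the symbols mean NTPP, DC and CG.
- In a *loose solution* the variables are nonempty bounded open sets that are connected and simply connected. The symbols mean inclusion, disjointness and congruence under any isometry.

We always construct strict solutions, and draw conclusions from loose ones.

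A *gadget* is an elementary network with some distinguished variables. Its other variables are fresh at each use. A gadget is *realizable* on given polygons if they extend to a strict solution.

We write $|X|$ for area and $X^c$ for complement. A *monotone arc* is the graph, in some orthonormal frame, of a piecewise linear (PL) function on a nondegenerate compact interval. We freely use two facts of PL topology (Rourke & Sanderson, 1972). A PL homeomorphism between the boundaries of two polygons extends to the polygons. A compact contractible polyhedron in the plane has arbitrarily small neighbourhoods that are polygons; we call these its *thickenings*.

### 4.1 Charts, Covers and Areas

Let $\Sigma=[-9,9]^2$, divided into closed unit squares. Its *faces* are these squares, their edges and their vertices. A *chart* is a continuous map $s:\Sigma\to\mathbb R^2$ such that $s(p)\ne s(q)$ whenever $\|p-q\|_\infty>2$.

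**Lemma 1** *Let $s$ be a chart, and let $K$ be a connected set that contains $s(0)$ and misses $s(\partial\Sigma)$. Then $s|_{\partial\Sigma}$ has odd winding number about every point of $K$. In particular, $K\subseteq s(\Sigma)$.*

**Proof**

For $0\le\theta\le1$, the map $p\mapsto s(p)-s(-\theta p)$ does not vanish on $\partial\Sigma$. At $\theta=1$ it is an odd map, so it has odd winding number about the origin. At $\theta=0$ we obtain the claim for the point $s(0)$, and connectedness extends it to $K$. Points outside $s(\Sigma)$ have winding number zero.

□

A *chart condition* is a finite list of requirements $s(E)\subseteq Y$ or $s(E)\cap Y=\emptyset$, where each $E$ is a union of faces and each $Y$ is a variable.

**Lemma 2** *For each chart condition there is a gadget with the following properties. In every loose solution, some chart satisfies the condition. The gadget is realizable on given polygons whenever a PL embedding of $\Sigma$ satisfies the condition, with its inclusions taken into the interiors.*

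**Proof**

Use a variable $X_f$ for each face $f$. Require $X_f\prec X_{f'}$ when $f\subsetneq f'$, and $X_f\parallel X_{f'}$ when $f,f'$ are disjoint squares. Express each requirement by $X_f\prec Y$, or by $X_f\parallel Y$, for all faces $f\subseteq E$.

In a loose solution, define $s$ successively on vertices, edges and squares so that $s(f)\subseteq X_f$. This is possible because the sets are nonempty, path connected and simply connected. Disjoint squares have disjoint images, so $s$ is a chart. Conversely, given a PL embedding, take nested thickenings of the sets $s(f)$.

□

From now on we use chart conditions as constraints.

The gadget $\mathrm{Cover}(X;Y,Z)$ asks for a chart with $s(0)\in X$ and $s(\partial\Sigma)\cap X=\emptyset$, which maps the left half of $\Sigma$ into $Y$ and the right half into $Z$. By Lemma 1, every loose solution has $X\subseteq Y\cup Z$.

This gadget is realizable whenever a polygonal crosscut divides $X$ into two polygons lying in the interiors of $Y$ and $Z$. To see this, map the halves of $\Sigma$ onto the two pieces, and compose with a PL homeomorphism close to the identity that pushes $\partial X$ outwards.

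Cover gadgets can be nested along any fixed binary tree. The resulting gadget forces $X$ to lie in the union of the leaf variables. It is realizable whenever $X$ can be cut repeatedly, following the tree, into pieces lying in the interiors of the leaves. The intermediate variables are the intermediate pieces, slightly enlarged in the same way.

We next compare the areas of regions of very different shapes. The gadget $\mathrm{Flux}(Y,Z)$ is

$$R\cong R',\quad Z'\cong Z,\quad Y\prec R',\quad Y\parallel R,\quad \mathrm{Cover}(R;R',Z').$$

The gadget $\mathrm{Small}(Y,Z)$ consists of $\mathrm{Flux}(Y,W)$ and $\mathrm{Flux}(W,Z)$.

**Lemma 3** *Every loose solution of $\mathrm{Small}(Y,Z)$ has $|Y|\le|Z|$. Given a polygon $Z$ and a monotone arc $\gamma$, the gadget is realizable for all polygons $Y$ in some neighbourhood of $\gamma$.*

**Proof**

In a loose solution of Flux we have $|Y|\le|R'\setminus R|=|R\setminus R'|\le|Z|$. This gives the first claim.

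Let $\gamma$ be a graph over an interval $I$. Suppose first that the interior of $Z$ contains a segment $\ell$ longer than $I$. Place $Z'$ so that $\ell$ is horizontal, lies below $\gamma$, and extends beyond it at both ends. Let $R_0$ be the polygon bounded by $\gamma$, $\ell$ and the two segments joining corresponding ends. Obtain $R$ and $R'$ by moving $R_0$ down and up by a small $\epsilon$.

The arc $\gamma$ lies in the interior of $R'$ and misses $R$. The horizontal line at height $2\epsilon$ above $\ell$ cuts $R$ into a piece interior to $R'$ and a piece interior to $Z'$. Thus $\mathrm{Flux}(Y,Z)$ is realizable for every $Y$ close to $\gamma$.

For arbitrary $Z$, take any segment $\ell$ longer than $I$. In a suitable frame it is a graph over an interval as short as we wish. Hence $\mathrm{Flux}(W,Z)$ is realizable for a thickening $W$ of $\ell$, and the previous case applies to $\mathrm{Flux}(Y,W)$.

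□

The gadget $\mathrm{Half}(Y,Z)$ asks for $Z_1,Z_2\prec Z$ with $Z_1\parallel Z_2$, $\mathrm{Small}(Y,Z_1)$ and $\mathrm{Small}(Y,Z_2)$. It forces $2|Y|\le|Z|$, and it has the same realizability property as Small.

### 4.2 Comparing Distances

A segment $\sigma$ is an *$a$-lid* of an open set $G$ if $\sigma$, together with some path in $G$ between its endpoints, forms a closed curve whose winding number is nonzero on a set of area at least $a$. One may picture $G$ as the wall of a flask, and $\sigma$ as a segment closing its neck. Isometries carry $a$-lids to $a$-lids of the same length.

We shall force $G$ to have a lid shorter than the distance from a region $K$ to the outside of a region $Y$. The idea is to surround $K$ by the necks of four copies of $G$, so that every way out crosses one of the necks.

Call $[4,9]\times[-9,9]$ the first *strip* of $\Sigma$. Divide it into *inner*, *middle* and *outer lanes*, with abscissae in $[4,6]$, $[6,8]$ and $[8,9]$ respectively. Quarter turns give three more strips.

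The gadget $\mathrm{Narrow}(G,C;K,Y)$ asks for a chart $s$ with $s(\Sigma)\subseteq Y$ and $s(0)\in K$, such that the images of the four strips miss $K$. For each strip, it has further variables $G^*,C^*,S,I,O$ and the following constraints.

- **(N1)** The chart $s$ maps the strip into $S$, its inner lane into $I$, and its outer lane into $O$.
- **(N2)** $G^*\cong G$; $\ C^*\cong C$; $\ I,O\prec G^*$; $\ I,O\prec S$; $\ C^*\parallel G^*$; $\ C^*\parallel S$.
- **(N3)** There is a chart $r$ with $r(0)\in C^*$, $r(9,-9)\in I$ and $r(9,9)\in O$, which maps the right side of $\Sigma$ into $S$ and the other three sides into $G^*$.

**Lemma 4** *In every loose solution of $\mathrm{Narrow}(G,C;K,Y)$, the set $G$ has a $|C|$-lid of length strictly less than $\operatorname{dist}(K,Y^c)$.*

**Proof**

Put $c=\operatorname{dist}(s(\Sigma),Y^c)>0$. Choose $z\in K$ and $z'\in Y^c$ with $|z-z'|<\operatorname{dist}(K,Y^c)+c$.

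The curve $s|_{\partial\Sigma}$ has odd winding number about $z$ and winding number zero about $z'$. So the segment from $z$ to $z'$ has a first point $z_1$ on this curve, and $[z,z_1]\subseteq s(\Sigma)$. By symmetry, assume that $z_1$ is in the image of the right side.

The compact set $s([-9,4]\times[-9,9])$ contains $z$ but not $z_1$. Let $z_0$ be the last point of $[z,z_1]$ in it. Then $\sigma=[z_0,z_1]$ lies in the image of the first strip, and hence in $S$. Moreover $z_0=s(p)=s(q)$ for some $p,q$ with abscissae $p_1\le4\le q_1$. Since $s$ is a chart, $q_1\le6$. Thus $z_0\in I$ and $z_1\in O$. The length of $\sigma$ is at most $|z-z'|-c<\operatorname{dist}(K,Y^c)$.

By Lemma 1, $r|_{\partial\Sigma}$ has odd winding number about every point of $C^*$. Replace its right side by a path that runs in $I$ to $z_0$, then along $\sigma$, then in $O$ to $r(9,9)$. Both the old side and the new one lie in $S$, which is simply connected and misses $C^*$. The winding numbers on $C^*$ are therefore unchanged.

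Apart from $\sigma$, the new curve lies in $G^*$. So $\sigma$ is a $|C|$-lid of $G^*$, and $G^*\cong G$.

□

### 4.3 Sharing a Motion

We can now overcome the obstacle of Example 1. Consider a *carrier* $X$, an *envelope* $T$, and, for $1\le j\le m$, a *core* $C_j$, a *flask* $G_j$ and a *container* $L_j$. Impose the following constraints.

- **(M1)** $C_j\prec X\prec T$; $\ C_j\prec L_j\prec T$; $\ G_j\prec L_j$; $\ G_j\parallel X$; and $L_i\parallel L_j$ for $i\ne j$.
- **(M2)** $\mathrm{Narrow}(G_j,C_j;C_j,X)$ and $\mathrm{Narrow}(G_j,C_j;G_j,L_j)$.
- **(M3)** $\mathrm{Half}(C_j,C_{j+1})$ for $j<m$.
- **(M4)** A tree of Cover gadgets covers $T$ by $C_1,\dots,C_m$ and $Y_1,\dots,Y_{5m+1}$. There are pairwise disjoint $Z_0,\dots,Z_{5m+1}\prec C_1$, with $\mathrm{Small}(Y_l,Z_l)$ for $l\ge1$.

The tree in (M4) first detaches $m$ pieces from $T$, one after another. It then detaches five pieces from the $j$-th of these, and assigns what remains of it to $C_j$. The other $5m+1$ leaves are the $Y_l$.

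The gadget $\mathrm{Move}_m$ consists of these constraints, a primed copy of them, and

$$X\cong X',\qquad C_j\cong C_j',\qquad G_j\cong G_j'.$$

Its distinguished variables are the cores and containers of both copies.

**Lemma 5** *In every loose solution of $\mathrm{Move}_m$ there is a single isometry $g$ such that, for all $j$,*

$$gC_j\subseteq L_j'\qquad\text{and}\qquad g^{-1}C_j'\subseteq L_j.$$

**Proof**

Let $g$ be an isometry with $gX=X'$, and put $a_j=|C_j|=|C_j'|$. By (M3) we have $2a_j\le a_{j+1}$, and so

$$a_1+\sum_{i\le j}a_i\le 2a_j.\tag{1}$$

By (M4), and because $|Z_0|>0$,

$$|T|,\ |T'|<a_1+\sum_{i\le m}a_i.\tag{2}$$

The container $L_j$ lies in $T$ and misses the other cores. Hence $|L_j|<a_1+a_j\le 2a_j$, and likewise for $L_j'$.

Apply Lemma 4 to the four Narrow gadgets with index $j$, and let $b_j$ be the shortest of the four resulting lengths. Both $G_j$ and $G_j'$ have an $a_j$-lid of length $b_j$. Furthermore,

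$$b_j<\operatorname{dist}(C_j,X^c),\qquad b_j<\operatorname{dist}(G_j,L_j^c),$$

and the same holds with primes. Let $U_j$ be the component of

$$\{z:\operatorname{dist}(z,X^c)>b_j\}$$

that contains $C_j$. Define $U_j'$ in the same way, with the same number $b_j$.

We claim that $U_j\subseteq L_j$. Let $\zeta$ be the closed curve belonging to the lid of $G_j$. Every point of $\zeta$ is within $b_j$ of $G_j$. Therefore $\zeta$ lies in $L_j$, and, since $G_j\subseteq X^c$, it misses $U_j$. The set on which $\zeta$ has nonzero winding number lies in $L_j$, because $L_j$ is simply connected. This set has area at least $a_j$, while $|L_j|<2a_j$, so it meets $C_j$. It then contains the whole connected set $U_j$. This proves the claim. Similarly $U_j'\subseteq L_j'$.

We now show that $gU_j=U_j'$, by downward induction on $j$. Suppose this is known for all $i>j$. The containers are pairwise disjoint, so $gC_j$ and $C_j'$ both lie in

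$$X'\setminus\bigcup_{i>j}U_i'.$$

By (1) and (2), this set has area less than $2a_j$. Thus $gC_j$ meets $C_j'$. The sets $gU_j$ and $U_j'$ are therefore intersecting components of the same set, and they are equal. Both inclusions follow.

□

We also need enough strict solutions. Let $\gamma$ be the graph of a PL function $F$ on $[\alpha,\beta]$, and extend $F$ by constants on both sides. The *band* of width $t$ around $\gamma$ is the polygon

$$B(t)=\{(\xi,\eta):\ \alpha-t\le \xi\le\beta+t,\ |\eta-F(\xi)|\le t\}.$$

**Lemma 6** *Let $C_j=B_j(t_j)$, for $1\le j\le m$, be bands around graphs $\gamma_j$ in one common frame. Suppose that the bands have pairwise disjoint projections on the first axis, that $\gamma_j$ has an edge longer than $3t_j$, and that each $\mathrm{Half}(C_j,C_{j+1})$ is realizable. Then, for every roto-translation $g$ and all sufficiently small $\delta>0$, $\mathrm{Move}_m$ is realizable on*

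$$C_j,\qquad L_j=B_j(t_j+4\delta),\qquad C_j'=gC_j,\qquad L_j'=gL_j.$$

**Proof**

It suffices to realize (M1)–(M4), since applying $g$ then gives the primed copy. Constraint (M3) is realizable by assumption.

*The envelope.* Take a horizontal segment below all the bands, and join the lower side of each $C_j$ to it by a vertical segment. Let $T$ be the union of the bands $B_j(t_j+5\delta)$, corridors of width $\delta$ along the vertical segments, and a bar of width $\delta$ along the horizontal segment.

Detach each band, with its corridor, from the bar. From that piece detach the corridor, and then the left, right, upper and lower margins. What remains is $B_j(t_j-\delta)$, which is interior to $C_j$. As $\delta\to0$, each of the other $5m+1$ pieces shrinks to a fixed monotone arc. Choose disjoint polygons $Z_l$ inside $C_1$, and use Lemma 3 to choose thickenings $Y_l$ of these arcs. Then (M4) is realizable for all small $\delta$.

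*The strips.* Fix $j$ and omit the index. Put

$$Q_1=B(t+\delta),\qquad D=B(t+2\delta),\qquad Q_2=B(t+3\delta).$$

Divide each of $\partial Q_1$ and $\partial Q_2$ into four arcs, by cutting its upper and lower sides very close to their ends. The upper and lower arcs are vertical translates of pieces of the graph of $F$, over closed subintervals of $(\alpha-t-3\delta,\beta+t+3\delta)$. The left and right arcs are as close as we wish to segments of length at most $2t+6\delta$, which is less than the length of some edge of $\gamma$.

We can therefore place pairwise disjoint congruent copies of all eight arcs in $\operatorname{int}Q_2\setminus D$. Put them along eight different graphs $F+h$ with $t+2\delta<h<t+3\delta$, turning the left and right arcs parallel to the long edge.

Choose PL homeomorphisms $s_k:\Sigma\to Q_k$ that map the sides to the chosen arcs. Make the images of the strips so close to these arcs that the following hold. The strips of $s_1$ miss $C$. The eight moved copies of the strips are pairwise disjoint and miss $D$. These copies, and $D$, lie in the open disc $\Omega=s_2((-4,4)^2)$.

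*The flask.* Inside $\Omega$, join $D$ by a narrow passage to one short end of the first moved strip. Join the other short end of that strip to the second strip, and continue through all eight. Each passage can avoid what is already present, because finitely many disjoint polygons do not disconnect $\Omega$. The result is $D$ with one long ribbon attached. Continue the three lanes along the whole ribbon.

Let $\Gamma$ be the union of the two side lanes and of $\partial D$, with the opening of the middle lane removed. This is a compact contractible polyhedron in $\Omega$. Draw an arc from $\partial Q_1$ through the opening, along the middle lane, and out of its free end. Continue it inside $B(t+5\delta)$, avoiding $D$ and the ribbon, and then down the corridor to the axis of the bar.

Having done this for every $j$, let $X$ be a thickening of the union of the polygons $Q_1$, these arcs, and a segment of the axis joining their ends. Let each $G$ be a thickening of its $\Gamma$ inside $\Omega$. Sufficiently thin choices satisfy (M1).

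*The Narrow gadgets.* Use $s_1$ for $\mathrm{Narrow}(G,C;C,X)$ and $s_2$ for $\mathrm{Narrow}(G,C;G,L)$. Adjust them inside $(-4,4)^2$ so that $s_1(0)$ is interior to $C$ and $s_2(0)$ is interior to $G$.

For each moved strip, take a thickening $S$ of it that misses $C$. Take thickenings $I,O$ of its inner and outer lanes, interior to both $G$ and $S$. Cut the ribbon across this strip. The part containing $D$ is a polygon. Its boundary consists of the cut, which lies in $S$ and has its ends in $I$ and $O$, and an arc interior to $G$. Mapping $\Sigma$ onto this polygon, with $0$ sent into the interior of $C$, gives the chart $r$.

Finally, apply to $G,C,S,I,O$ and $r$ the motion that returns the strip to its original place. The images satisfy (N1)–(N3).

□

### 4.4 Translations of Polynomial Length

A *shift system* has set variables $V_1,\dots,V_r$, real parameters $x=(x_0,\dots,x_n)$, and a vector parameter $\tau$. Its constraints have the forms

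$$V_i+p(x)\tau\subseteq V_k\quad(i<k)\qquad\text{and}\qquad V_i\cap V_k=\emptyset,$$

where each $p$ is a polynomial with rational coefficients.

**Lemma 7** *From a shift system one can compute an elementary network with the following properties.*

*(a) If the network has a loose solution, then the system is satisfied by nonempty connected open sets, for some $\tau$ and some $x\in[-2,2]^{n+1}$.*

*(b) Suppose that, for $\tau=(1,0)$ and every $x$ in some nonempty open subset of $(-2,2)^{n+1}$, the system is satisfied by monotone arcs in the standard frame. Then the network has a strict solution.*

**Proof**

Rescaling the shifts, we may assume that all coefficients are integers. Identify the plane with $\mathbb C$. The commutator of $z\mapsto\omega z+\kappa$ and $z\mapsto\omega'z+\kappa'$ is the translation by

$$(\omega-1)\kappa'-(\omega'-1)\kappa.\tag{3}$$

Conjugating a translation by $z\mapsto\omega z+\kappa$ multiplies its vector by $\omega$.

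*The words.* Introduce letters $g_0,\dots,g_n,a,b,c,d$, standing for roto-translations. Let $\omega_i$ be the rotation part of $g_i$. Let $\tau_1,\tau_2$ be the vectors of $q_1=[a,b]$ and $q_2=[c,d]$. Put

$$x_i=\omega_i+\omega_i^{-1}\in[-2,2],\qquad \tau=\tau_1-\tau_2.$$

Expand each $p(x)\tau$ as a sum, with repetitions, of terms $\pm\omega_0^{e_0}\cdots\omega_n^{e_n}\tau_k$. Represent such a term by the *block*

$$h^{-1}u\,q_k^{\pm1}u^{-1}h,\qquad u=g_0^{e_0}\cdots g_n^{e_n},$$

where $h$ is the commutator of two new letters, private to this block. Since $h$ is a translation, it does not change the value of the block. The product of the blocks is a word whose value is the translation by $p(x)\tau$, whatever roto-translations the letters stand for.

Replace every letter $\ell$ by $\rho_\ell^2$, where $\rho_\ell$ stands for an isometry. This ensures that $\ell$ preserves orientation. A word is now a sequence of *steps* $\rho_\ell^{\pm1}$, executed from right to left. Order the words by the index $i$ of the variable they shift, breaking ties arbitrarily. Within each word, order the steps by execution.

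*The network.* For each letter $\ell$, use one Move gadget, with an index $j$ for each step of that letter, in the order just fixed. A step $\rho_\ell$ has *input* $C_j$ and *output* $L_j'$. A step $\rho_\ell^{-1}$ has input $C_j'$ and output $L_j$.

For the constraint $V_i+p(x)\tau\subseteq V_k$, impose $\prec$ between $V_i$ and the first input, between each output and the next input, and between the last output and $V_k$. If $p=0$, just impose $V_i\prec V_k$. Express disjointness by $\parallel$.

Part (a) follows by taking $\rho_\ell$ to be the isometry given by Lemma 5, or the identity if $\ell$ does not occur.

*Separating the steps.* For (b), we must keep the uses of each letter apart. Define the *anchor* of a step $\rho_\ell$ to be the product of the earlier steps of its word. For a step $\rho_\ell^{-1}$, include the step itself in the product. Thus the anchor takes the shifted set to its position on the unprimed side of the gadget.

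For the moment let $\rho_c=\rho_a$ and $\rho_d=\rho_b$. Choose the $\rho_\ell$ with $\ell\ne c,d$ to be roto-translations whose angles, together with $\pi$, are rationally independent, and for which $x$ lies in the given open set. Choose their translation parts generically. We claim that different steps of the same letter have different anchors.

Consider first a single block. Record its steps as a walk in the lattice of exponent vectors. The parts $h$, $u^{-1}$ and $q_k^{\pm1}$ use different letters, and none of them repeats an edge. The rest of the block retraces the first two parts. Steps of one letter on different edges have anchors with different rotation parts. The two steps on a retraced edge have anchors $Wv$ and $Wv'$, where $W$ is an initial part of the block and $v,v'$ are the translations accumulated before and after the block. These differ, because $\tau_1=\tau_2\ne0$.

Different blocks share only non-private letters. The anchors of such letters have the form $Mhv$, where the motions $M$ and $v$ do not depend on any private letter. By (3), the vectors of the translations $h$ can be varied freely and independently. A generic choice therefore separates these anchors as well. This proves the claim.

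Choose a point $z_*$ whose images under the anchors of any one letter are distinct. For each letter choose a frame in which these images have distinct abscissae, and in which no anchor takes the original horizontal direction to the vertical.

Now change the translation part of $\rho_c$ slightly. By (3), we can obtain $\tau=(\lambda,0)$ for any small $\lambda>0$, without changing $x$. Apply the map

$$(\xi,\eta)\mapsto z_*+(\lambda\xi,\lambda^2\eta)$$

to the arcs supplied by the hypothesis. The new arcs satisfy the system for this $\tau$. As $\lambda\to0$, they shrink to $z_*$ and their slopes tend to zero. For small $\lambda$, their images under the anchors of each letter are therefore graphs over disjoint intervals, in the frame of that letter.

*Choosing the widths.* Take these images as the arcs $\gamma_j$ of Lemma 6, and treat $i=r,r-1,\dots,1$ in turn. Go backwards through the steps of the words that shift $V_i$. At each step choose the band $C_j$ so thin that:

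- the geometric conditions of Lemma 6 hold;
- $\mathrm{Half}(C_j,C_{j+1})$ is realizable, if $j$ is not the last index of its gadget;
- the core on the output side is interior to the next input, or to $V_k$ at the end of a word.

The polygons referred to have already been chosen, so this is possible by Lemma 3. Then let $V_i$ be a thickening of its arc, thin enough for its inclusions and for the disjointness constraints.

Finally, apply Lemma 6 to each letter, with $\delta$ so small that every output is still interior to its successor.

□

### 4.5 Integers from Chords

We use the following result of Hopf (1937, Theorem I; see also Burns et al., 2017, Theorem 13).

**Hopf's Theorem** *Let $K$ be a compact connected plane set, $u$ a nonzero vector, and $a,b>0$. If $K$ misses both $K+au$ and $K+bu$, then it misses $K+(a+b)u$.*

The same holds for connected open sets, since any two of their points lie on a compact arc in the set.

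For real numbers $y,\varepsilon$ and a vector $u$, put $w_1=y+\varepsilon$ and $w_2=y+1-\varepsilon$. Let $\mathrm{Int}(y,\varepsilon,u)$ be the following constraints, where $i=1,2$:

$$J\subseteq K,\qquad J+(1-2\varepsilon)u\subseteq K,$$

$$K\subseteq A_i,\qquad K+w_iu\subseteq A_i,\qquad A_i+u\subseteq B_i,\qquad A_i\cap B_i=\emptyset.$$

**Lemma 8** *Let $y>0$ and $0<\varepsilon<1/2$.*

*(a) If nonempty connected open sets satisfy $\mathrm{Int}(y,\varepsilon,u)$, then $\operatorname{dist}(y,\mathbb Z)<\varepsilon$.*

*(b) Suppose that the fractional part $\varphi$ of $1/\varepsilon$ lies in $(0,1/2)$, and that $|y-N|<\varphi\varepsilon^2/4$ for an integer $N\ge1$. Then monotone arcs in the standard frame satisfy $\mathrm{Int}(y,\varepsilon,(v,0))$, for every $v>0$.*

**Proof**

(a) The set $A_i$ misses $A_i+u$, so $u\ne0$. By Hopf's theorem, $A_i$ misses $A_i+Nu$ for every integer $N\ge1$. Hence $K+Nu$ misses both $K+w_1u$ and $K+w_2u$.

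If $\operatorname{dist}(y,\mathbb Z)\ge\varepsilon$, then $N=\lceil y\rceil$ lies in $[w_1,w_2]$, and by the disjointness just proved it is not an endpoint. Apply Hopf's theorem with $a=N-w_1$ and $b=w_2-N$. It shows that $K$ misses $K+(1-2\varepsilon)u$, which contradicts the constraints on $J$.

(b) By scaling, assume $v=1$. Put $e=1-2\varepsilon$, $c=\varphi\varepsilon=\operatorname{dist}(e,\varepsilon\mathbb Z)$ and $\kappa=\varepsilon/2-c>0$. Following Lévy's example, let

$$f(\xi)=c\,\xi/e-\operatorname{dist}(\xi,\varepsilon\mathbb Z).$$

Then $f(\xi+e)=f(\xi)$ on $[0,\kappa]$. Let $J$ and $K$ be the graphs of $f$ over $[0,\kappa]$ and over $I=[0,e+\kappa]$.

Write $w_i=N_i+\beta_i$, with $N_1=N$ and $N_2=N+1$. Thus $\beta_1$ and $\beta_2$ are within $c\varepsilon/4$ of $\varepsilon$ and $-\varepsilon$ respectively. The function $f$ is 2-Lipschitz, and $f(\xi+\varepsilon)-f(\xi)>c\varepsilon$. So $f(\xi)-f(\xi-\beta_i)$ never vanishes.

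Fix $i$. Since $e+\kappa+|\beta_i|<1$, some interval $[o,o+1]$ contains $I\cup(I+\beta_i)$ in its interior. On it choose PL functions $\Delta$ and $\Phi$ such that:

- $\Delta$ has no zero, $\Delta(o)=\Delta(o+1)$, and $N_i\Delta(\xi)=f(\xi)-f(\xi-\beta_i)$ on $I+\beta_i$;
- $\Phi=f$ on $I\cup(I+\beta_i)$, and $\Phi(o+1)=\Phi(o)-\Delta(o)$.

The formula

$$F(\xi+k)=\Phi(\xi)-k\Delta(\xi)\qquad(\xi\in[o,o+1],\ k\in\mathbb Z)$$

defines a continuous PL function with $F(\xi+1)\ne F(\xi)$ everywhere. For $\xi\in I$ it satisfies $F(\xi)=f(\xi)=F(\xi+w_i)$. Let $A_i$ be its graph over a compact interval containing $I$ and $I+w_i$, and let $B_i=A_i+(1,0)$.

□

### 4.6 The Reduction

Loose solutions have no holes. The next lemma removes this assumption.

**Lemma 9** *From an elementary network $\mathcal N$ one can compute an elementary network $\mathcal N^+$ with the following properties. If $\mathcal N$ has a strict solution, so does $\mathcal N^+$. If $\mathcal N^+$ is satisfied by nonempty bounded connected open sets, with the loose meaning of the symbols, then $\mathcal N$ has a loose solution.*

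**Proof**

For each constraint $X\parallel Y$ of $\mathcal N$, add fresh variables with

$$X\prec X^+,\qquad Y\prec Y^+,\qquad X^+\parallel Y^+,\qquad X^+\cong Y^+.$$

Given disjoint polygons $X,Y$, enclose them in a square. Inside it, join $X$ by an arc to the midpoint of the left side, and $Y$ to the midpoint of the right side, obtaining disjoint contractible sets $X_1,Y_1$. Let $t$ be a vector pointing right that is longer than the side of the square. Join $Y_1-t$ to $X_1$ by a horizontal segment. The resulting set misses its translate by $t$. Take a thickening of it as $X^+$, and put $Y^+=X^++t$.

For the second claim, let $\widehat U$ be the union of $U$ and the bounded components of $U^c$. If $U$ is bounded, connected and open, then so is $\widehat U$. Moreover $\widehat U$ is simply connected and has the same diameter as $U$. This operation preserves inclusion and congruence, so it remains to check disjointness.

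The set $Y^+$ cannot lie in a bounded component of $(X^+)^c$. Such a component is a compact subset of the open set $\widehat{X^+}$, so its diameter is smaller than that of $X^+$. Hence $\widehat{X^+}$ misses $Y^+$. Symmetrically, $X^+$ lies in the unbounded component of $(Y^+)^c$. By connectedness, so does $\widehat{X^+}$. Thus $\widehat{X^+}$ misses $\widehat{Y^+}$, and $\widehat X$ misses $\widehat Y$.

□

We are now able to encode Diophantine equations.

**Theorem 2** *From a polynomial $P\in\mathbb Z[y_1,\dots,y_n]$ one can compute an elementary network for which the following are equivalent.*

1. *$P$ has a zero in positive integers.*
2. *The network has a strict solution.*
3. *The network is satisfied by nonempty bounded connected open sets, with the loose meaning of the symbols.*

**Proof**

Let the positive integers $k$ and $H$ bound the degree of $P$ and the sum of the absolute values of its coefficients. Put

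$$v=x_0^2,\qquad \mu=\frac{v^k}{4kH\,12^k},\qquad \varepsilon=\mu^2,$$

$$y_i=1+x_i^2/v\quad(1\le i\le n),\qquad y_0=1+\mu P(y_1,\dots,y_n).$$

Take the constraints $\mathrm{Int}(y_i,\varepsilon,v\tau)$ for $0\le i\le n$, on separate set variables. The expressions $v$, $\varepsilon v$ and $y_iv$ are polynomials in $x$, so this is a shift system. Apply Lemma 7 and then Lemma 9.

*From 1 to 2.* Let $(N_1,\dots,N_n)$ be a zero, and put $N_0=1$. Choose a small $x_0>0$ such that $vN_i<4$ for all $i$, and such that $1/\varepsilon$ has fractional part in $(0,1/2)$. Put $x_i=x_0\sqrt{N_i-1}$ for $i\ge1$. Then $y_i=N_i$ for $0\le i\le n$. The hypotheses of Lemma 8(b) hold at this $x$, and hence on a neighbourhood of it. Lemmas 7(b) and 9 give a strict solution.

*From 2 to 3.* Take interiors.

*From 3 to 1.* By Lemmas 9 and 7(a), the shift system has a solution in connected open sets with $x\in[-2,2]^{n+1}$. Its disjointness constraints force $v\tau\ne0$. Thus $0<v\le4$ and $0<\mu\le1/12$. Also $1\le y_i\le8/v$ for $i\ge1$.

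On the cube $[0,12/v]^n$, both $|P|$ and the Lipschitz constant of $P$ for the maximum norm are at most

$$kH(12/v)^k=\frac1{4\mu}.$$

In particular $|y_0-1|\le1/4$. Lemma 8(a) now gives $|y_0-1|<\varepsilon$, that is, $|P(y_1,\dots,y_n)|<\mu$. It also gives positive integers $N_i\le12/v$ with $|y_i-N_i|<\varepsilon$. Therefore

$$|P(N_1,\dots,N_n)|<\mu+\frac{\varepsilon}{4\mu}=\frac{5\mu}4<1.$$

This integer is zero.

□

The existence of a zero in positive integers is a complete recursively enumerable problem (Matiyasevich, 1970). Our main result follows.

**Theorem 3** *Let $\mathcal D$ be a class of bounded connected plane regions that contains all simple polygons. Consistency over $\mathcal D$ is undecidable for networks using only* NTPP, DC *and* CG. *If all members of $\mathcal D$ have connected interior, it is also undecidable for networks using only* PP, DR *and* CG. *Over simple polygons, both problems are complete for the recursively enumerable sets.*

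**Proof**

Read the three symbols in the network of Theorem 2 as the three stated relations. A strict solution is a solution over $\mathcal D$ under either reading.

Conversely, suppose there is a solution over $\mathcal D$. Under the first reading, replace all regions by their open $\epsilon$-neighbourhoods, for one small $\epsilon$. Under the second, take interiors. In both cases we obtain condition 3 of Theorem 2.

For a fixed bound on the number of vertices, solvability by polygons is a first-order statement about the real field, and so is decidable (Tarski, 1951). Trying all bounds enumerates the networks that are consistent over polygons.

□

Theorems 1 and 3 together give the classification.

**Theorem 4** *Over the bounded regions of $\mathbb R^d$ with connected interior, consistency of networks over RCC-5 and MC-4 is undecidable if $d=2$, and is in NP for every other $d\ge1$.*

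## 5. Conclusions

We have shown that adding the single relation CG to topological constraints on plane discs takes the consistency problem from NP to undecidability. For RCC-5 with MC-4, the problem returns to NP if connectedness is dropped or the dimension is changed.

The result has three immediate consequences for reasoning with simple polygons.

- Consistency of scenarios is already undecidable, because a network has only finitely many scenarios.
- Inconsistency is not recursively enumerable. No composition table, level of local consistency, or other sound effective calculus refutes all inconsistent networks.
- No computable function of the network bounds the number of vertices needed in a solution.

Some questions remain open. Our networks use parthood essentially, so they do not settle the case in which only overlap, disconnection and congruence are available. Theorem 1 does not cover the tangency relations of RCC-8, nor solids that are required to be homeomorphic to a ball. The argument of Section 4 does not extend to such solids, since a short segment closes a neck only in the plane.
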